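\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal locality of neural network representations of chiral states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

We determine how local a Gaussian fermionic Boltzmann machine with a bounded number of hidden units per site can be if it approximates a gapped chiral state on an $L\times L$ torus. Huang and Moore represented a chiral $p$-wave superconductor with gap $\epsilon$ using connections of length $O(\epsilon^{-1}\log L)$. For translationally invariant networks and large odd $L$, we show that the optimal length for their model is $\Theta(\log(4/\epsilon)\log L)$. Only part of this cost is due to chirality. We construct a fixed, arbitrarily weak, exponentially decaying perturbation of the model for which length $O(\log^{1/3}L)$ gives inverse polynomial error for all large odd $L$. Conversely, length $\Omega(\log^{1/3}L)$ is necessary for every translationally invariant gapped free-fermion Hamiltonian with exponentially decaying couplings and nonzero Chern number, even if the weights depend on the site and the fidelity is only $e^{-L}$. This is an optimal quantitative form, in two dimensions, of the no-go theorem of Dubail and Read.

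\end{abstract}

\section{Introduction}

Chiral topological states are the standard example of gapped states that resist a local description. Dubail and Read \cite{DR15} proved that a translationally invariant Gaussian tensor network state with nonzero Chern number has no gapped short-range quadratic parent Hamiltonian. Huang and Moore \cite{HM21} showed that approximation is nevertheless inexpensive. On an $L\times L$ torus, a chiral $p$-wave superconductor with gap $\epsilon$ is reproduced to inverse polynomial accuracy by a fermionic Boltzmann machine whose connections have range $O(\epsilon^{-1}\log L)$. Their stated aim was to make the network as local as possible.

Later neural network constructions of chiral states use long-range connections \cite{GPA+18, KPB18}. The recent Gaussian tensor networks of Cirac and Trivedi \cite{CT26} have nearest-neighbor bonds, but $O(\log L)$ virtual modes on each bond. The no-go theorem concerns exact representations and gives no rate. One might therefore guess that a factor of $\log L$ is the price of chirality. We show that the price is $\log^{1/3}L$. We work with the Gaussian fermionic networks of Ref. \cite{HM21}. For a bounded number of hidden units per site, our results are the following.
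\begin{itemize}
\item For the model of Ref. \cite{HM21} on a large odd torus, the optimal range of a translationally invariant network is $\Theta(\log(4/\epsilon)\log L)$ (Theorem \ref{t:model}).
\item For any translationally invariant gapped free-fermion Hamiltonian with exponentially decaying couplings and nonzero Chern number, the range is $\Omega(\log^{1/3}L)$. The network need not be translationally invariant (Theorem \ref{t:lower}).
\item There is an arbitrarily weak, exponentially decaying perturbation of the model, independent of $L$, for which range $O(\log^{1/3}L)$ suffices for all large odd $L$ (Theorem \ref{t:upper}).
\end{itemize}
The first result improves the dependence on the gap exponentially and shows that the logarithm cannot be removed for the original model. The third shows that this logarithm is not a property of the phase, and the second shows that the cube root is. If the number of hidden units per site may grow, the same bounds govern its product with the range.

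\section{Neural network states}

We recall the fermionic networks of Ref. \cite{HM21}. Each site of the periodic $L\times L$ square lattice carries $n$ visible units and at most $h$ hidden units. Unit $j$ is a Grassmann variable $\xi_j$, and the visible variables are identified with the creation operators $c^\dag$. Complex weights $w_{jl}$ define the state
\begin{equation} \label{nn}
|\phi\rangle\propto\Big(\int e^{-\sum_{j,l}w_{jl}\xi_j\xi_l}\prod_{j~\textnormal{hidden}}\mathrm d\xi_j\Big)|0\rangle,
\end{equation}
which we assume to be nonzero and normalize. The word ``network'' always refers to Eq. (\ref{nn}). It has \emph{range} $r\ge1$ if $w_{jl}=0$ whenever the two units are more than $r$ apart in the maximum norm. Its fidelity with $|\psi\rangle$ is $|\langle\phi|\psi\rangle|$.

Momenta $k=(k_x,k_y)$ belong to $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, and \emph{lattice momenta} have components in $2\pi\mathbb Z/L$. A trigonometric polynomial has degree at most $d$ if its frequencies lie in $[-d,d]^2$. The letters $c,C$ denote positive constants that may change from line to line.

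Suppose that $n=1$, that $L$ is odd, and that the network is translationally invariant. The exponent couples $k$ only to $-k$, through an $(h+1)\times(h+1)$ matrix of trigonometric polynomials of degree at most $r$. Apart from the mode $k=0$, the state is therefore
\begin{equation} \label{bcs}
\prod_{\{k,-k\},\,k\neq0}(u_k+v_kc_k^\dag c_{-k}^\dag)|0\rangle.
\end{equation}
Up to signs, $u$ is the determinant of the hidden block and $v$ is that of the whole matrix. Both have degree at most $(h+1)r$. We need a converse, versions of which appear in Refs. \cite{DR15, HM21, TMD26}.

\begin{lemma} \label{l:net}
Let $L$ be odd. Let $u$ be an even and $v$ an odd trigonometric polynomial of degree at most $d$, with no common zero at a nonzero lattice momentum. After normalization, the state (\ref{bcs}) is a limit of translationally invariant networks with $h=2$ and range $d$. For any $1\le r\le d$, it is also a limit of such networks with range $r$ and $h=O(d/r)$.
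\end{lemma}

\begin{proof}
After adding an arbitrarily small constant to $u$, we may assume that it vanishes at no lattice momentum. Let $U,V$ be the translationally invariant matrices with symbols $u,v$. With two hidden variables $\xi_x,\xi'_x$ per site,
\begin{equation}
\int e^{\xi^TU\xi'-\frac12\xi^TVc^\dag+(c^\dag)^T\xi'}\,\mathrm d\xi\,\mathrm d\xi'=\pm\det U\,e^{\frac12\sum_k(v_k/u_k)c_k^\dag c_{-k}^\dag}.
\end{equation}
This proves the first claim.

A unit $\xi$ can be copied to a site at distance $r$ using two hidden units $\eta,\xi''$, because $\int e^{\eta(\xi''-\xi)}\mathrm d\eta$ is a delta function. Give every unit a chain of $\lceil d/r\rceil$ copies in each of the four axial directions. If two units are at most $d$ apart, then a horizontal copy of the first is within distance $r$ of a vertical copy of the second. We move the weight to these copies.
\end{proof}

We use two hidden units per site, rather than one as in Ref. \cite{HM21}, so that the state has even fermion parity for odd $L$.

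\section{Chiral $p$-wave superconductor}

The model of Ref. \cite{HM21} is
\begin{gather}
H=\sum_k\big(2M_kc_k^\dag c_k+\Delta_kc_k^\dag c_{-k}^\dag+\Delta_k^*c_{-k}c_k\big),\label{model}\\
M_k=\cos k_x+\cos k_y-\mu,\quad\Delta_k=\sin k_y-i\sin k_x.
\end{gather}
As in the proof given there, we take $0<\mu<2$, where the Chern number is $\pm1$, and we take $L$ odd. On the span of $|0\rangle$ and $c_k^\dag c_{-k}^\dag|0\rangle$, the Hamiltonian of a pair is $2M_k+2\mathcal H_k$, where
\begin{equation} \label{pair}
\mathcal H_k=\begin{pmatrix}-M_k&\Delta_k^*\\\Delta_k&M_k\end{pmatrix}=E_k(1-2Q_k),\quad E_k=\sqrt{M_k^2+|\Delta_k|^2}.
\end{equation}
In the ground state $|\psi\rangle$, each pair lies in the range of the projector $Q_k$ and the mode $k=0$ is empty. The fidelity of the state (\ref{bcs}) is $\prod_{\{k,-k\}}\cos\theta_k$, where $\theta_k$ is the angle between $(u_k,v_k)^T$ and this range. Since
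\begin{equation} \label{energy}
E_k^2=2+\mu^2+2\cos k_x\cos k_y-2\mu(\cos k_x+\cos k_y)
\end{equation}
is affine in each cosine, we have $\epsilon/2\le E_k\le4$, where $\epsilon=2\min\{\mu,2-\mu\}$ is the bulk gap.

\begin{theorem} \label{t:model}
Fix $0<\mu<2$ and $b>0$, and let $L$ be odd and sufficiently large.
\begin{enumerate}
\item[(i)] Some translationally invariant network with $h=2$ and range $O(\log(4/\epsilon)\log L)$ has fidelity at least $1-L^{-b}$ with $|\psi\rangle$.
\item[(ii)] Every translationally invariant network whose fidelity with $|\psi\rangle$ is at least $1/2$ satisfies $(h+1)r=\Omega(\log(4/\epsilon)\log L)$.
\end{enumerate}
The implied constants do not depend on $\mu$.
\end{theorem}

\begin{proof}
(i) We filter the vacuum, as in Ref. \cite{CT26}, but with the geometrically spaced nodes of Newman \cite{New64}. Let $J=\lceil\log_2(8/\epsilon)\rceil$ and
\begin{equation}
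(u_k,v_k)^T=\prod_{j=0}^J(2^{2-j}-\mathcal H_k)^s\,(1,0)^T.
\end{equation}
Then $u$ is even, $v$ is odd, and their degree is at most $s(J+1)$. For $s=0$ and a nonzero lattice momentum, $\tan\theta_k=(E_k-M_k)/|\Delta_k|\le CL$. The factor with node $t$ multiplies $\tan\theta_k$ by $|t-E_k|/(t+E_k)$. This is at most $1$ for every node, and at most $1/3$ for a node within a factor of two of $E_k$. Hence $\tan\theta_k\le CL3^{-s}$. We take $s$ to be a large multiple of $\log L$ and apply Lemma \ref{l:net}.

(ii) Let $d=(h+1)r$. We may assume $d\le\log^2L$. On a line of fixed $k_y$, let $E_0,E_\pi$ be the values of $E$ at $k_x=0,\pi$. The ratio $E_\pi/E_0$ is $\mu/(2-\mu)$ at $k_y=0$ and $(2+\mu)/\mu$ at $k_y=\pi$. The second value is at least $4/\epsilon$ if $\mu\le1$, and the product of the two is at least $4/\epsilon$ if $\mu\ge1$. Thus there is a closed interval $I\subset(0,\pi)$, depending only on $\mu$, on which
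\begin{equation} \label{ratio}
|\log(E_\pi/E_0)|\ge\tfrac13\log(4/\epsilon).
\end{equation}
The assumption on the fidelity gives $\sum_{k\neq0}\tan^2\theta_k\le6$. So on some lattice line with $k_y\in I$, we have $\tan\theta_k\le L^{-1/3}$ at every lattice momentum. On this line define
\begin{equation}
\rho=\frac{\Delta u+(M+E)v}{\Delta u+(M-E)v},\quad\textnormal{so that}\quad|\rho|=\sqrt{\frac{E+M}{E-M}}\tan\theta.
\end{equation}
Since $|\Delta|\ge\sin k_y$, we get $|\rho|<e^{-\Lambda}$ at all lattice momenta on the line, where $\Lambda=\frac14\log L$.

In the variable $s=\tan(k_x/2)$, we have $\rho=(T+E)/(T-E)$ with $T=M+\Delta u/v$ rational of degree $O(d)$. By Eq. (\ref{energy}),
\begin{equation}
E^2=(E_0^2+E_\pi^2s^2)/(1+s^2),
\end{equation}
which is not the square of a rational function. Isolating $E$ and squaring therefore shows two things. First, each branch of $\rho$ takes each value $O(d)$ times. Second, the equation $|\rho|=e^{-\Lambda}$ has $O(d)$ real solutions. The set of real $k_x$ with $|\rho|\ge e^{-\Lambda}$ thus has $O(d)$ components. It contains no lattice momentum, so its measure is $O(d/L)$.

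Consider the half annulus in the upper half of the $s$ plane between the radii $1$ and $E_0/E_\pi$. Each semicircle $|s|=t$ in it passes over exactly one branch point of $E$. Continuation from $t$ to $-t$ therefore ends at $-E$ and turns $\rho$ into $1/\rho$. Let $f$ be $\log|\rho|$ for this branch, clipped to $[-\Lambda,\Lambda]$. For at least half of the radii, as measured by $\mathrm dt/t$, the function $f$ rises from $-\Lambda$ to $\Lambda$ along the semicircle. The Cauchy--Schwarz inequality on the semicircles and the change of variables $s\mapsto\rho$ give
\begin{equation}
\frac{2\Lambda^2}{\pi}|\log(E_\pi/E_0)|\le\int|\nabla f|^2=\int_{|f|<\Lambda}|\rho'/\rho|^2\le Cd\Lambda.
\end{equation}
Together with Eq. (\ref{ratio}), this proves the claim.
\end{proof}

\section{Chiral topological states}

The preceding proof uses the branch points of $E_k$ and not the Chern number. We now ask what topology alone implies.

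Consider a translationally invariant quadratic Hamiltonian with $n$ modes per site and exponentially decaying hopping and pairing coefficients. It is gapped if its Bogoliubov--de Gennes matrix is invertible for all $k\in\mathbb T^2$. On the finite torus it is defined by restriction to lattice momenta. Identify a linear combination of the operators $c_x,c_x^\dag$ with its coefficients $f_x\in\mathbb C^{2n}$, and let $\hat f(k)=\sum_xf_xe^{-ik\cdot x}$. The combination annihilates the ground state if and only if $\hat f(k)$ lies in the range of a spectral projector $\Pi_k$ at each lattice momentum. This projector has rank $n$ and is real analytic on $\mathbb T^2$. The state is chiral if the Chern number of $\Pi$ is nonzero.

The main step is a lower bound on the leakage of a compactly supported orbital out of a Chern band.

\begin{lemma} \label{l:leak}
Let $P_k$ be a real analytic family of rank-one orthogonal projection matrices on $\mathbb T^2$ with Chern number $\nu\neq0$. There is a constant $C$ such that every vector-valued trigonometric polynomial $F$ of degree at most $d$, with $d\ge1$, satisfies
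\begin{equation}
\max_{\mathbb T^2}|(1-P)F|\ge e^{-Cd^3}\max_{\mathbb T^2}|F|.
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\max|F|=1$, and suppose that $\max|(1-P)F|\le e^{-4\Lambda}$ with $\Lambda=Kd^3$. We derive a contradiction for large $K$. Constants depend only on $P$, and $o(1)$ refers to $K\to\infty$, uniformly in $d$.

We pass to complex momenta $k=x+iy$ with $x\in\mathbb T^2$ and $y\in\mathbb R^2$, where $|F|\le e^{2d|y|}$. For some $\kappa>0$, $P$ extends to a bounded holomorphic family of rank-one idempotents on $|y|\le4\kappa$. By the three-lines theorem, $|(1-P)F|\le e^{-2\Lambda+Cd}$ for $|y|\le2\kappa$. By Cauchy's estimate, $(1-P)F$ and its first derivatives are at most $e^{-\Lambda}$ for $|y|\le\kappa$. With the convention $\mathrm d\mathrm d^c=\frac i\pi\partial\bar\partial$, define
\begin{equation}
\varphi=\tfrac12\log(|F|^2+e^{-2\Lambda}),\quad\omega=\mathrm d\mathrm d^c\varphi.
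\end{equation}
The form $\omega$ is smooth, closed, and semipositive, and $-\Lambda\le\varphi\le2d|y|+1$.

\emph{Step 1: The mass of $\omega$.} The average $\bar\varphi(y)$ of $\varphi$ over $x$ is convex, because $\varphi$ is plurisubharmonic. The upper bound on $\varphi$ then gives $|\nabla\bar\varphi|\le2d$. The norm of a semipositive form is controlled by its trace, so the divergence theorem gives
\begin{equation} \label{mass}
\int_{|y|\le t}|\omega|\le C\int_{|y|\le t}\nabla^2\bar\varphi\,\mathrm dy\le Cdt.
\end{equation}
Mahler's inequality \cite{Mah62} states that the maximum modulus of a scalar trigonometric polynomial of degree $d$ on $\mathbb T^2$ is at most $2^{4d}$ times its geometric mean. Applied to the largest component of $F$, it gives $\bar\varphi(0)\ge-Cd$. By Markov's inequality, the subset of $\{|y|\le\kappa\}$ where $\varphi<-\Lambda/16$ has volume $O(d/\Lambda)=o(1)$.

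\emph{Step 2: The Chern number.} Let $\chi=\chi_0(\varphi/\Lambda)$, where $\chi_0$ is a fixed smooth step, equal to $0$ below $-1/8$ and to $1$ above $-1/16$. Fix a smooth rotationally symmetric two-form on the $y$ plane, with integral $1$ and support in $|y|\le\kappa$. It can be written as $\mathrm d\alpha$ with $|\alpha|\le C/(1+|y|)$.

Let $\Omega=\mathrm d\mathrm d^c\log|S|$, where $S$ is any local nonvanishing holomorphic section of the range of $P$. This is a well-defined bounded closed form on $|y|\le\kappa$. Its integral over each torus of constant $y$ is $\nu$, up to a sign convention. Wherever $PF\neq0$ we may take $S=PF$.

For a holomorphic vector $S$, the form $\mathrm d\mathrm d^c\log|S|$ is quadratic in the first derivatives of $S$, with coefficients that are smooth and homogeneous of degree $-2$ in $S$. Compare the vectors $(F,e^{-\Lambda})$ and $(PF,0)$ on $|y|\le\kappa$. They differ by $O(e^{-\Lambda})$ together with their first derivatives, and these derivatives are at most $e^{Cd}$. Where $\chi\neq0$, both vectors have norm at least $e^{-\Lambda/8}/2$. So there $|\omega-\Omega|\le e^{Cd+3\Lambda/8-\Lambda}=o(1)$. Using the volume bound of Step 1,
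\begin{equation} \label{chern}
\Big|\int\chi\,\mathrm d\alpha\wedge\omega\Big|=|\nu|+o(1).
\end{equation}

\emph{Step 3: An energy estimate.} Let $R=\Lambda/d$. Let $\beta(y)$ be a cutoff that equals $1$ for $|y|\le R$ and $0$ for $|y|\ge2R$, with $|\mathrm d\beta|\le C/R$. Stokes' theorem gives
\begin{equation} \label{stokes}
\int\chi\,\mathrm d\alpha\wedge\omega=-\int\chi\,\mathrm d\beta\wedge\alpha\wedge\omega-\int\beta\,\mathrm d\chi\wedge\alpha\wedge\omega.
\end{equation}
By Eq. (\ref{mass}), the first term is $O(d/R)=o(1)$.

For the second term, write $\mathrm d^c=J\mathrm d$ on functions. Since $\omega\ge0$, the expression $\int a\wedge Ja'\wedge\omega$ is a positive semidefinite symmetric bilinear form on real one-forms $a,a'$. Its seminorm satisfies
\begin{equation}
\Big|\int a\wedge a'\wedge\omega\Big|\le C\|a\|\|a'\|,\quad\|a\|^2\le C\int|a|^2|\omega|.
\end{equation}
Summing Eq. (\ref{mass}) over dyadic shells gives $\|\alpha\|^2\le Cd$. The function $f=1+\varphi/\Lambda$ is plurisubharmonic, and $0\le f\le6$ on the support of $\beta$. Integration by parts gives
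\begin{equation}
0\le\int\beta^2f\,\mathrm d\mathrm d^cf\wedge\omega\le-\|\beta\,\mathrm df\|^2+2\|f\,\mathrm d\beta\|\|\beta\,\mathrm df\|.
\end{equation}
Hence $\|\beta\,\mathrm df\|^2\le C\|\mathrm d\beta\|^2\le Cd/R=Cd^2/\Lambda$. As $\mathrm d\chi$ is a bounded multiple of $\mathrm df$, the second term in Eq. (\ref{stokes}) is $O(\sqrt{d^3/\Lambda})=o(1)$. This contradicts Eq. (\ref{chern}).
\end{proof}

\begin{theorem} \label{t:lower}
Fix a translationally invariant gapped quadratic Hamiltonian with exponentially decaying coefficients and nonzero Chern number. For sufficiently large $L$, every network (\ref{nn}) whose fidelity with the ground state is at least $e^{-L}$ satisfies
\begin{equation}
(h+1)r\ge c\log^{1/3}L.
\end{equation}
The constant $c>0$ depends only on the Hamiltonian. The network need not be translationally invariant.
\end{theorem}

\begin{proof}
Let $\ell=8(n+h)r$. We may assume $\ell\le\log L$.

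We first find compactly supported annihilators of $|\phi\rangle$, following Refs. \cite{DR15, TMD26}. In an $\ell\times\ell$ box, at most $4(n+h)r\ell=\ell^2/2$ units are connected to the outside. Expanding the exponential in these units shows that the Schmidt rank of $|\phi\rangle$ across the boundary is at most $2^{\ell^2/2}$. The state $|\phi\rangle$ is pure Gaussian, so its reduced state on the box is a product over $n\ell^2$ normal modes \cite{Bra05}. At most $\ell^2/2$ of these are mixed. Thus the box supports between $(n-\frac12)\ell^2$ and $n\ell^2$ orthonormal vectors $f_i$ that annihilate $|\phi\rangle$.

Let $\theta_j$ be the principal angles between the spaces of annihilators of $|\phi\rangle$ and of the ground state $|\psi\rangle$. The overlap formula for pure Gaussian states \cite{OY66} reads $|\langle\phi|\psi\rangle|^2=\prod_j\cos\theta_j$. Therefore $\sum_j\sin^2\theta_j\le-\sum_j\log\cos^2\theta_j\le4L$. The torus contains at least $L^2/(4\ell^2)$ disjoint boxes, and vectors from different boxes are orthogonal. So in some box every $f_i$ satisfies
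\begin{equation} \label{ms}
\frac1{L^2}\sum_k|(1-\Pi_k)\hat f_i(k)|^2\le\frac{16\ell^2}L.
\end{equation}
Translate this box to the origin. Then $\hat f_i$ has degree at most $\ell$, $|\hat f_i|\le\ell$, and $(1-\Pi)\hat f_i$ has Lipschitz constant $O(\ell^2)$. It follows that
\begin{equation}
\max_{\mathbb T^2}|(1-\Pi)\hat f_i|\le L^{-1/5},
\end{equation}
for otherwise the left-hand side of Eq. (\ref{ms}) would be $\Omega(L^{-4/5}\ell^{-4})$.

It remains to reduce to rank one. By Bessel's inequality, the $2n\times2n$ matrix $\sum_i\hat f_i(k)\hat f_i(k)^\dag$ has eigenvalues at most $\ell^2$. Its trace has average at least $(n-\frac12)\ell^2$. So at some $k$ its $n$ largest eigenvalues are all at least $\ell^2/(2n+2)$. By the Cauchy--Binet formula, one of the at most $(n\ell^2)^n$ exterior products $F=\hat f_{i_1}\wedge\cdots\wedge\hat f_{i_n}$ has $\max|F|^2\ge(2n^2+2n)^{-n}$.

The projector $P=\bigwedge^n\Pi$ has rank one and the same Chern number as $\Pi$. Moreover, $|(1-P)F|\le n\ell^{n-1}L^{-1/5}$, and $F$ has degree at most $n\ell$. Lemma \ref{l:leak} gives $\ell^3=\Omega(\log L)$.
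\end{proof}

\section{Chiral states of optimal range}

We now show that Theorem \ref{t:lower} is tight, and that it is attained arbitrarily close to the model (\ref{model}).

\begin{theorem} \label{t:upper}
For every $0<\mu<2$ there is a $\kappa>0$ such that, for every $\eta>0$, some translationally invariant quadratic Hamiltonian $H'$ has the following properties.
\begin{enumerate}
\item[(i)] Its coefficients at separation $x$ differ from those of $H$ by at most $\eta e^{-\kappa|x|}$. It has the same quasiparticle spectrum and Chern number as $H$.
\item[(ii)] For any fixed $b>0$ and all sufficiently large odd $L$, its ground state has fidelity at least $1-L^{-b}$ with a translationally invariant network with $h=2$ and range $O(\log^{1/3}L)$. The same fidelity is achieved at any range $1\le r\le\log^{1/3}L$ with $h=O(r^{-1}\log^{1/3}L)$.
\end{enumerate}
\end{theorem}

The idea is to make the ratio $u_k/v_k$ a function $G$ whose poles lie on a carefully chosen transcendental curve in complex momentum space. The curve meets the real Brillouin zone only at $k=0$, which gives the Chern number. Away from that point it is a long, nearly periodic tube. A polynomial of degree $m$ has about $m^2$ coefficients, and so it can decay at a rate of order $m^2$ along $m$ periods of the tube. Such polynomials serve as denominators of approximations to $G$ with error $e^{-\Omega(m^3)}$.

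Let $z=(z_1,z_2)=(e^{ik_x},e^{ik_y})$. The curve $Z=(Z_1,Z_2)$ and a weight $\Phi$ on it are
\begin{equation}
Z_1(\zeta)=\prod_{j\ge1}\frac{2^j+\zeta}{2^j-\zeta},\quad Z_2(\zeta)=Z_1(i\zeta),\quad\Phi(\zeta)=\prod_{j\ge1}(1-4^{-j}\zeta^2)^{-j}.
\end{equation}
Let $S_1=\{|\operatorname{Re}\zeta|\ge|\operatorname{Im}\zeta|\}$ and $S_2=iS_1$. Let $\Sigma$ consist of the four diagonal rays, oriented as the boundary of $S_2$. For real $k$ with $z_1,z_2\neq1$, define
\begin{equation} \label{G}
G(k)=\frac1{2\pi i}\int_\Sigma K_1K_2\Phi\,\mathrm d\zeta,\quad K_a=\frac{Z_a(\zeta)+z_a}{Z_a(\zeta)-z_a}.
\end{equation}

We collect five elementary facts. Let $B_j$ be the disk $|\zeta-2^j|<2^j/8$, and let $\tau$ be the area measure divided by $1+|\zeta|^2$. On the Riemann sphere we use the chordal distance $[s,t]=|s-t|/\sqrt{(1+|s|^2)(1+|t|^2)}\le1$ and the area form $\omega_0=\frac12\mathrm d\mathrm d^c\log(1+|s|^2)$.
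\begin{enumerate}
\item[(a)] We have $|Z_1|=1$ exactly on the imaginary axis, $|\log|Z_a||\ge c\min\{1,|\zeta|\}$ on $S_a$, and $|\log|Z_1||\le C$ outside the disks $\pm B_j$. These follow from
\begin{equation}
\log|Z_1|=\sum_{j\ge1}\operatorname{artanh}\frac{2^{j+1}\operatorname{Re}\zeta}{4^j+|\zeta|^2},
\end{equation}
whose terms have a common sign and decay geometrically away from $2^j\approx|\zeta|$.
\item[(b)] On $\Sigma$ and on the unit disk, $|Z_1'|\ge c/(1+|\zeta|)$. Indeed, all terms of $Z_1'/Z_1=\sum_j2^{j+1}/(4^j-\zeta^2)$ have positive real part there, and one has real part at least $c/(1+|\zeta|)$.
\item[(c)] On $\Sigma$ and on the circles $|\zeta|=3\cdot2^l$, we have $|\Phi|\le Ce^{-c\log^3(1+|\zeta|)}$. Indeed, $|1-4^{-j}\zeta^2|\ge4^{-j}|\zeta|^2/2$ there when $2^j\le|\zeta|$, and the remaining factors of $\Phi$ contribute at most $C(1+|\zeta|)^C$.
\item[(d)] For $1\le j<l$, we have $|Z_2(2^j)-Z_2(2^l)|\ge c2^{-j}$. Indeed, $Z_1(2\zeta)=\frac{1+\zeta}{1-\zeta}Z_1(\zeta)$. So the ratio of these two numbers of modulus one is $\pm e^{i\theta}$ with $\theta=2\sum_{s=j}^{l-1}\arctan2^{-s}\in[2^{-j},2]$.
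\item[(e)] The pullback $Z_2^*\omega_0$ is at most $C\tau$. On the unit disk and on each annulus $2^j\le|\zeta|\le2^{j+1}$, the equation $Z_1=s$ has at most $C$ solutions and $\int\log[s,Z_1]\,\mathrm d\tau\ge-C$, uniformly in $j\ge0$ and $s$. Indeed, by the functional equation in (d), $(-1)^jZ_1(2^j\zeta)$ converges to a nonconstant meromorphic function on $\mathbb C\setminus\{0\}$, locally uniformly in the chordal metric. The bounds follow by compactness from Hurwitz's theorem and Jensen's formula.
\end{enumerate}

\begin{lemma} \label{l:G}
The function $G$ is odd and extends real analytically to $\mathbb T^2\setminus\{0\}$. Near $k=0$ it is a quotient of real analytic functions, with numerator $-2+O(|k|)$ and denominator $k_x+ik_y+O(|k|^2)$. Moreover, if $F$ is holomorphic near the closed unit disk, then for $k\in[-\pi,\pi]^2$ with $z_1,z_2\neq1$,
\begin{equation} \label{local}
\Big|\int_{\Sigma\cap\{|\zeta|\le1\}}K_1K_2F\,\mathrm d\zeta\Big|\le\frac C{|k|^2}\max_{|\zeta|\le1}|F|.
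\end{equation}
\end{lemma}

\begin{proof}
The substitution $(\zeta,k)\to(-\zeta,-k)$ preserves $\Sigma$ and $\Phi$ and changes the signs of $K_1$, $K_2$, and $\mathrm d\zeta$. So $G$ is odd. By (a) and (c), the part of the integral with $|\zeta|\ge1$ is analytic on $\mathbb T^2$.

Suppose $|k_x|\ge|k_y|$. On a disk $|\zeta|\le c|k|$ we have $|Z_1-z_1|\ge c|k|$. Push the part of $\Sigma$ inside this disk onto the two arcs of its boundary that lie in $S_2$. By (a), no pole is crossed, and both denominators are at least $c|k|$ on the new contour. This gives Eq. (\ref{local}) and the analytic extension. If $|k_y|\ge|k_x|$, use the arcs in $S_1$.

For small $k$, push the contour instead onto the two arcs of the unit circle in $S_2$. These contribute a function that is analytic at $k=0$. Since $\arg Z_1$ increases along $[-i,i]$ and stays in $(-2,2)$, exactly one pole is crossed. It is the solution $\zeta=ik_x/2+O(k_x^2)$ of $Z_1=z_1$, and its residue is $2z_1K_2\Phi/Z_1'$. At this point $Z_2-z_2=-(k_x+ik_y)+O(|k|^2)$. As $Z_1'(0)=2$ and $\Phi(0)=1$, the stated form follows.
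\end{proof}

Next we construct the denominator. Counting dimensions would give a polynomial that is small on the curve, but it might also be small at lattice momenta. To exclude this we use H\"ormander's theorem \cite[Theorem 4.4.2]{Hor90}: If $\varphi$ is plurisubharmonic on $\mathbb C^2$ and $\gamma$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\gamma|^2e^{-\varphi}<\infty$, then $\bar\partial s=\gamma$ has a solution with
\begin{equation} \label{hor}
\int|s|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\gamma|^2e^{-\varphi}.
\end{equation}
From now on, $m$ is a large integer and $\varrho=3\cdot2^{\lfloor m/2\rfloor}$. Let $\Gamma$ be the union of the closed unit disk and $\Sigma\cap\{|\zeta|\le\varrho\}$. The letter $N$ stands for a bound of the form $e^{Cm}L^C$.

\begin{lemma} \label{l:q}
There is a polynomial $q(z)$ of degree $O(m)$, with coefficients of modulus at most $N$, such that $|q|\ge1/L$ at all nonzero lattice momenta and $|q(Z(\zeta))|\le Ne^{-cm^3}$ for all $\zeta\in\Gamma$.
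\end{lemma}

\begin{proof}
We build a plurisubharmonic weight that grows like $m\log|z|$ and has a trench of depth $\Omega(m^3)$ along $Z(\Gamma)$.

\emph{Step 1: The depth of the trench.} Fix a smooth step $\beta$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. With $\log^+=\max\{\log,0\}$, set
\begin{equation}
\lambda(\zeta)=\beta\Big(\frac{\log_2|\zeta|}m\Big)\Big(-3m^2+m\sum_{j=1}^m\log\Big|\frac\zeta{\zeta-2^j}\Big|-m\sum_{j=1}^m1_{B_j}\log^+\frac{|Z_1|}{4^m}\Big).
\end{equation}
By (a), the last term vanishes near the boundary of each $B_j$, and it cancels the singularity at $2^j$. Outside the disks, the first sum is at most $C$. Inside $B_j$ for $j\le m$, the function $\lambda+3m^2-m\min\{\log|Z_1|,\log4^m\}$ is harmonic, and so is at most $Cm$ by the maximum principle. Hence $\lambda\le-m^2$ for $|\zeta|\le4^m$, and $\lambda\le0$ everywhere. If $|\zeta|\le2\varrho$, each term of the first sum with $2^j\ge4\varrho$ is at most $\log(4\varrho/2^j)$. Consequently,
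\begin{equation} \label{depth}
\lambda(\zeta)\le-c_0m^3\quad\textnormal{for}~|\zeta|\le2\varrho~\textnormal{outside the disks}~B_j,
\end{equation}
with a constant $c_0>0$.

Let $\sigma$ be the uniform probability measure on the circle $|z_1|=4^m$. By (a) and the argument principle, $Z_1$ takes each value on this circle exactly once in $B_j$. Let $\sigma_j$ be the lift of $\sigma$ to $B_j$. For $4^m\le|\zeta|\le8^m$, the first sum is harmonic and exponentially small in $m$, so $|\nabla^2\lambda|\le C/|\zeta|^2$ there. Altogether,
\begin{equation} \label{lap}
\mathrm d\mathrm d^c\lambda\ge-C\tau-m\sum_{j=1}^m\sigma_j.
\end{equation}

\emph{Step 2: The weight.} Let
\begin{equation}
g(\zeta,z_2)=\max\{\log[z_2,Z_2(\zeta)],\lambda(\zeta)\},\quad\Psi_0(z)=\sum_{\zeta:\,Z_1(\zeta)=z_1}g(\zeta,z_2),
\end{equation}
where solutions are counted with multiplicity. We have $g\le0$, and $g=0$ for $|\zeta|\ge8^m$. By (e), the sum has $O(m)$ nonzero terms.

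The first argument of the maximum satisfies $\mathrm d\mathrm d^c\log[z_2,Z_2]\ge-\omega_0(z_2)-C\tau$, and the second satisfies Eq. (\ref{lap}). Since a maximum of plurisubharmonic functions is plurisubharmonic, $\mathrm d\mathrm d^cg$ is bounded below by the sum of these two lower bounds. The measures $m\sigma_j$ have total mass $m^2$, which is too large. However, each of them matters only for a small set of $z_2$.

Let $D_j$ be the closed chordal disk of radius $3^{-m}$ about $Z_2(2^j)$. By (d), the disks $D_1,\ldots,D_m$ are disjoint. On $B_j$ we have $|Z_2|\le C$ and $|(\zeta-2^j)Z_1|\le C2^j$. So on the support of $\sigma_j$, we have $|\zeta-2^j|\le C2^j4^{-m}$ and $|Z_2(\zeta)-Z_2(2^j)|\le C4^{-m}$. If $z_2\notin D_j$, then near this support the first argument of the maximum exceeds $-Cm>-m^2\ge\lambda$. Therefore, in the sense of currents,
\begin{equation}
\mathrm d\mathrm d^cg\ge-1_{\{|\zeta|\le2\cdot8^m\}}\big(\omega_0(z_2)+C\tau\big)-m\sum_{j=1}^m1_{D_j}(z_2)\sigma_j.
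\end{equation}
Push this inequality forward by the holomorphic map $(\zeta,z_2)\mapsto(Z_1(\zeta),z_2)$, which is proper on the supports. This operation preserves positivity, commutes with $\mathrm d\mathrm d^c$, and sends $g$ to $\Psi_0$. It sends every $\sigma_j$ to $\sigma$. Since the $D_j$ are disjoint,
\begin{equation}
\mathrm d\mathrm d^c\Psi_0\ge-Cm\,\omega_0(z_2)-\sigma'(z_1),\quad\sigma'=C(Z_1)_*(1_{\{|\zeta|\le2\cdot8^m\}}\tau)+m\sigma.
\end{equation}
The measure $\sigma'$ has mass $O(m)$. Its potential $U(z_1)=\int\log[z_1,s]\,\mathrm d\sigma'(s)$ is nonpositive and satisfies $\mathrm d\mathrm d^cU\ge\sigma'-Cm\,\omega_0$. By (e), $U\ge-Cm$ for $|z_1|\le2$. For a suitable constant $C_1$, the function
\begin{equation}
\Psi=\Psi_0+U+C_1m\log\big((1+|z_1|^2)(1+|z_2|^2)\big)
\end{equation}
is therefore plurisubharmonic on $\mathbb C^2$.

\emph{Step 3: One momentum.} Let $z^*$ correspond to a nonzero lattice momentum. We claim that
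\begin{equation} \label{ball}
\Psi\ge-Cm-C\log L\quad\textnormal{on the ball}~|z-z^*|\le c_1/L,
\end{equation}
if $c_1$ is small enough. By (a), the point $Z(\zeta)$ is at distance at least $c\min\{1,|\zeta|\}$ from the unit torus. For $|\zeta|\le1$ it is also within $C|\zeta|$ of $(1,1)$, while $|z^*-(1,1)|\ge4/L$. So $|Z(\zeta)-z^*|$ is at least $c/L$ for $|\zeta|\le1$ and at least $c$ otherwise. On the ball, $\Psi_0$ thus has $O(1)$ terms that are at least $-C\log L$, and $O(m)$ further terms that are at least $-C$. This proves Eq. (\ref{ball}).

Let $\chi$ be a cutoff supported in the ball and equal to $1$ on the ball of half the radius, with $|\mathrm d\chi|\le CL$. Apply Eq. (\ref{hor}) with $\gamma=\bar\partial\chi$ and $\varphi=6\Psi+4\log|z-z^*|$. The solution $s$ is holomorphic near $z^*$, where $e^{-\varphi}$ is not integrable, so $s(z^*)=0$. Thus $q_*=\chi-s$ is entire, $q_*(z^*)=1$, and $\int|q_*|^2e^{-6\Psi}(1+|z|^2)^{-4}\le N$. The mean value inequality gives, for $0<t\le1$,
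\begin{equation} \label{mean}
|q_*(z)|\le Nt^{-2}(1+|z|)^{Cm}\sup_{|z'-z|\le t}e^{3\Psi_0(z')}.
\end{equation}
With $t=1$, this shows that $q_*$ is a polynomial of degree $O(m)$ with coefficients at most $N$.

Now take $z=Z(\zeta)$ with $\zeta\in\Gamma$, so that $|z|\le C$, and take $t=e^{-c_0m^3}$. By (a), $Z$ is holomorphic and bounded within distance $c(1+|\zeta|)$ of $\zeta$. By (b) and the inverse function theorem, for every $z'$ with $|z'-z|\le t$ there is a $\zeta'$ with $Z_1(\zeta')=z_1'$ and $|\zeta'-\zeta|\le Ct(1+|\zeta|)$. Then $|Z_2(\zeta')-z_2'|\le Ct$. By Eq. (\ref{depth}), $\Psi_0(z')\le g(\zeta',z_2')\le\log(Ct)$. Equation (\ref{mean}) gives $|q_*(Z(\zeta))|\le Nt$.

\emph{Step 4: All momenta.} Let $q$ be a linear combination of the $L^2-1$ polynomials $q_*$, with independent coefficients that are uniform in the unit disk. At each nonzero lattice momentum, the probability that $|q|<1/L$ is at most $L^{-2}$. So some choice of coefficients works for all of them.
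\end{proof}

\begin{lemma} \label{l:p}
There is a trigonometric polynomial $p$ of degree $O(m)$ such that $|G-p/q|\le Ne^{-cm^3}$ at all nonzero lattice momenta.
\end{lemma}

\begin{proof}
By continuity, it suffices to prove $|qG-p|\le Ne^{-cm^3}$ for real $k$ with $|k|\ge1/L$ and $z_1,z_2\neq1$. Call a term negligible if it obeys this bound. By (a) and (c), the contribution of $|\zeta|>\varrho$ to $qG$ is negligible. In the remaining integral, write $q(z)=T_0+T_1+T_2+T_3$, where
\begin{gather}
T_0=q(Z_1,Z_2),\quad T_1=q(Z_1,z_2)-T_0,\quad T_2=q(z_1,Z_2)-T_0,\\
T_3=q(z_1,z_2)-q(Z_1,z_2)-q(z_1,Z_2)+q(Z_1,Z_2).
\end{gather}
The contribution of $T_0$ is negligible by Lemma \ref{l:q} and Eq. (\ref{local}). The polynomial $T_3$ is divisible by $(Z_1-z_1)(Z_2-z_2)$, so it contributes a polynomial in $z$ of degree $O(m)$.

The product $T_1K_2$ is a polynomial in $Z_1,Z_2,z_2$ of degree $O(m)$ with coefficients at most $N$. Close the contour of $\int T_1K_2K_1\Phi\,\mathrm d\zeta$ with the two arcs of radius $\varrho$ in $S_1$. The arcs are negligible by (a) and (c). In $S_1$, the function $Z_2$ is holomorphic and $Z_1\neq z_1$. So the only enclosed poles are the points $\pm2^j$ with $2^j<\varrho$, and they have order $O(m)$. Near $2^j$ and $-2^j$, respectively,
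\begin{equation}
K_1=1+2\sum_{l\ge1}(z_1/Z_1)^l,\quad K_1=-1-2\sum_{l\ge1}(Z_1/z_1)^l.
\end{equation}
Only terms with $l=O(m)$ contribute to the residues, which are therefore trigonometric polynomials of degree $O(m)$. The term $T_2$ is treated in the same way, closing the contour in $S_2$. Let $p$ be the sum of the polynomial contributions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $P_k$ be the orthogonal projector onto $(G(k),1)^T$. By Lemma \ref{l:G}, it extends real analytically to all of $\mathbb T^2$. We move it close to $Q_k$ with a fixed trigonometric polynomial. Call a $2\times2$ matrix function \emph{admissible} if its diagonal entries are even and its off-diagonal entries are odd. Both $P$ and $Q$ are admissible.

For $k\neq0$, the range of $Q_k$ is spanned by $(G_0,1)^T$, where $G_0=-\Delta^*/(E-M)$ is continuous. Near the origin, $G_0=-(E+M)/\Delta$ and $\Delta=-i(k_x+ik_y)+O(|k|^3)$. So $G_0/G$ has a finite nonzero limit $a$ as $k\to0$. The admissible function
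\begin{equation}
A_0=\frac{(G_0,1)^T(G^*,1)}{1+|G|^2}
\end{equation}
thus extends continuously by $A_0(0)=\operatorname{diag}(a,0)$, and $QA_0P=A_0$ vanishes nowhere. A sufficiently high Fej\'er mean $B$ of $A_0$ is an admissible trigonometric polynomial for which $QBP$ vanishes nowhere.

Consider the Banach algebra of functions with finite norm $\|X\|_\kappa=\sum_x\|X_x\|e^{\kappa|x|}$, where $X_x$ are the Fourier coefficients. Choose $\kappa>0$ so that it contains the real analytic functions $P$, $Q$, $E$, and $1/\tr(QBPB^\dag Q)$. Let $A$ be a symmetric partial sum of the Fourier series of $QB$, and set
\begin{equation}
Q'=APA^\dag/\tr(APA^\dag).
\end{equation}
As the order of the partial sum grows, $\|A-QB\|_\kappa\to0$ and hence $\|Q'-Q\|_\kappa\to0$. The matrix $E(1-2Q')$ is Hermitian, traceless, and admissible. It therefore has the form (\ref{pair}) with a real even $M'$ and an odd $\Delta'$, and it defines $H'$ through Eq. (\ref{model}). Fix $A$ of sufficiently high order. Then (i) holds, $AP$ vanishes nowhere, and the mode $k=0$ remains empty. None of these choices depends on $L$ or $b$.

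For (ii), take $p,q$ from Lemmas \ref{l:q} and \ref{l:p}, regarded as functions of $k$. Let
\begin{equation}
\tilde p=\tfrac12\big(p(k)q(-k)-p(-k)q(k)\big),\quad\tilde q=q(k)q(-k),\quad(u,v)^T=\Delta\,A\,(\tilde p,\tilde q)^T.
\end{equation}
Then $u$ is even, $v$ is odd, and both have degree $O(m)$. At a nonzero lattice momentum, $\tilde q\neq0$, and $\Delta\neq0$ because $L$ is odd. Since $G$ is odd, $|\tilde p/\tilde q-G|\le Ne^{-cm^3}$ there. The fixed matrix $A$ maps the range of $P$ onto that of $Q'$ and is bounded below on it. So the angle between $(u,v)^T$ and the range of $Q'$ is also at most $Ne^{-cm^3}$. The state (\ref{bcs}) therefore has fidelity at least
\begin{equation}
1-L^Ce^{Cm-cm^3}
\end{equation}
with the ground state of $H'$. This exceeds $1-L^{-b}$ when $m$ is a sufficiently large multiple of $\log^{1/3}L$. Lemma \ref{l:net} provides the networks.
\end{proof}

The perturbation in Theorem \ref{t:upper} decays exponentially but is not claimed to have finite range, and the proof is not an algorithm for finding the weights. Our lower bounds concern the Gaussian networks (\ref{nn}). We have not determined the dependence on the gap for networks without translational invariance.

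\section*{Notes}

Several ingredients are borrowed. The observation that a Gaussian state of low Schmidt rank has compactly supported annihilators is in Ref. \cite{DR15}. Tam, Musk, and Dai \cite{TMD26} recently developed it into a characterization of exactly representable states. The product of logarithms in Theorem \ref{t:model} is the classical Zolotarev rate for rational approximation of the sign function, and its lower bound is a length--area argument. Franco-Rubio and Cirac \cite{FC22} proved a related obstruction for Gaussian matrix product states of a critical chain.

Step 3 of Lemma \ref{l:leak} is an inequality of Chern--Levine--Nirenberg type \cite{CLN69}. Other localization constraints on Chern bands, concerning the decay of the projector and the spread of orbitals lying exactly in the band, are in Refs. \cite{BK19, LDLK24}. The function $Z_1$ is an infinite version of Newman's product \cite{New64}, and Eq. (\ref{G}) is modeled on Kenyon's contour integral for the inverse of a lattice Dirac operator \cite{Ken02}. The use of a singular weight to prescribe a value in Lemma \ref{l:q} is the method of H\"ormander and Bombieri \cite{Hor90}.

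\end{document}
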